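# Reciprocal connections decide what an overloaded Potts network remembers

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity of a Potts associative network is often measured by its overlap with a stored pattern. We ask what this measurement returns once crosstalk activates the units that should be quiescent. When the number of states per unit diverges, we prove that sequential zero-temperature dynamics follows an explicit rule without disorder. The wiring enters the rule only through its reciprocity $\eta$, and the rule can be solved in closed form. At arbitrarily high load, a symmetric network with sparsity $a$ keeps at least a fraction $(1-a)/(1+a)^2$ of the pattern it starts from, even if that pattern was never stored. It keeps it for any fixed number of sweeps, and forever if there is positive local feedback. Without feedback, forgetting is abrupt and total for $\eta<1/2$, the capacity jumps at $\eta=1/2$, and retention at every load sets in at $\eta=(1+\sqrt a)/2$.

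## 1 Introduction

If each patch of cortex is summarised by the local attractor it occupies, the cortex becomes a network of Potts units. Kanter [1] analysed such networks with the tools developed for the Hopfield model. Kropff and Treves [2] treated sparse coding and dilution. With $S$ active states per unit and a fraction $a$ of the units active in each memory, they found a capacity of order $S^2/(a\ln(S/a))$ memories per connection. Naim, Boboeva, Kang and Treves [3] related the model to an underlying modular network, and traced to its short-range synapses the local feedback $w$ introduced in [4].

Several findings of [3] invite a common explanation. In the Hamiltonian, $w$ only shifts the threshold. In mean-field theory, the degree of dilution stops mattering when $a/S$ is small. Yet in simulations symmetric dilution stores more than random dilution, while random and state-dependent dilution are almost indistinguishable. Retrieval in those simulations is judged by the overlap, and for large $S$ the overlap does not notice whether the quiescent units have stayed quiescent. So when crosstalk switches those units on, how much of the memory is left, and how does the answer depend on feedback and wiring?

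This is a question about dynamics far from equilibrium. A remanent overlap above capacity is familiar from simulations of the Hopfield model [5]. In the Sherrington–Kirkpatrick model, the first few parallel steps can be computed [6], and numerical work indicates that remanence disappears at a critical asymmetry [7, 8]. Dynamical mean-field equations have been derived for the fully connected Potts network [9] and proved for block approximations of sequential Ising dynamics [10]. Those equations grow with the time horizon and are solved numerically. Rigorous work on Potts memories, such as [11], bounds the load at which retrieval succeeds. We know of no earlier closed formula for what survives when it fails.

We obtain such formulas for large $S$, with the actual Hebbian couplings and with units updated one at a time. The proof compares greedy choices with a first-moment bound, an idea used for large submatrices of Gaussian matrices by Gamarnik and Li [12]. Here the comparison is tight enough to determine the fields along the whole trajectory.

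## 2 The Potts network

There are $N$ units, each either quiescent (state $0$) or in one of $S$ active states. A *node* is a pair $v=(i,k)$ of a unit and an active state. We identify a configuration $\sigma$ with its set of active nodes.

Fix $0<a<1$, and put $\tilde a=a/S$ and $n=aN$. The patterns $\xi^0,\dots,\xi^p$ have independent entries, equal to $0$ with probability $1-a$ and to each active state with probability $\tilde a$. Write $X_v^\mu=\mathbf 1\{\xi_i^\mu=k\}-\tilde a$. Nodes on different units are coupled by

$$
J_{vu}=\frac{c_{vu}}{\lambda n(1-\tilde a)}\Big(\nu X_v^0X_u^0+\sum_{\mu=1}^pX_v^\mu X_u^\mu\Big). \tag{1}
$$

The switch $\nu\in\{0,1\}$ says whether $\xi^0$ is stored. All matrices indexed by nodes are taken to vanish on pairs in the same unit.

The $c_{vu}$ are Bernoulli variables with fixed mean $\lambda\in(0,1]$, independent of the patterns. As in [3], there is one independent variable

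- for each ordered pair of units (random dilution, RD),
- for each unordered pair of units (symmetric dilution, SD), or
- for each ordered pair of nodes (state-dependent random dilution, SDRD).

The *reciprocity* $\eta=\mathbb P(c_{uv}=1\mid c_{vu}=1)$ equals $1$ for SD and for full connectivity. It equals $\lambda$ for RD and SDRD.

### 2.1 Dynamics and load

Fix a threshold $U\ge0$ and a feedback $w\ge0$. The quiescent state has field $U$, and the node $v=(i,k)$ has field

$$
h_v=\sum_{u\in\sigma}J_{vu}+w\Big(\mathbf 1\{v\in\sigma\}-\tfrac1S\mathbf 1\{\sigma_i\ne0\}\Big). \tag{2}
$$

These are the fields of [3], without adaptation. In a *sweep*, units $1,\dots,N$ in turn adopt the state with the largest field. Ties favour the current state and are otherwise broken by any fixed rule.

We let $N\to\infty$ and $S\to\infty$ in any manner with $S\le N$. For fixed $b>0$ we take

$$
p=\lfloor b^2\alpha_0\,\lambda N\rfloor,\qquad \alpha_0=\frac{S^2}{2a\ln S}. \tag{3}
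$$

The nodes of $\xi^0$ are *memory nodes*, and their units are *memory units*. We follow

$$
m=|\sigma\cap\xi^0|/n,\qquad q=|\sigma|/n .
$$

The quantity $m$ differs from the usual overlap by $O(1/S)$. "With high probability" means with probability tending to one.

## 3 From Hebbian crosstalk to a rule without disorder

The mechanism is as follows. Among the states that a unit has not yet tried, the best receives crosstalk close to $b\sqrt q$. By selecting it, the unit selects couplings from the currently active nodes that are slightly positive on average. A fraction $\eta$ of these connections is reciprocated, so the new state in turn supports the nodes that recruited it.

To make this precise, call the memory nodes and the initially active nodes *known*. A *birth* is an update that selects a node $v$ not yet known, which then becomes known. Its *parents* $P_v$ are the nodes active on other units at that moment. Put $q_v=|P_v|/n$ and

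$$
\theta_{vu}=\begin{cases}q_v^{-1/2}&\text{if $v$ was born and }u\in P_v,\\0&\text{otherwise,}\end{cases}
\qquad
K_{vu}=b(\theta_{vu}+\eta\theta_{uv})+\nu\mathbf 1\{v,u\in\xi^0\}. \tag{4}
$$

At each update, give the options of the unit the following *scores*:

| Option | Score |
|---|---|
| quiescence | $U$ |
| a known node $v$ | $n^{-1}\sum_{u\in\sigma}K_{vu}+w\mathbf 1\{v\in\sigma\}$ |
| a birth | $b\sqrt q$ |

**Theorem 1.** *Fix $T$ and $q_0,\varepsilon>0$. Start from any configuration that depends only on $\xi^0$, and stop after $T$ sweeps or as soon as $q<q_0$. With high probability:*

1. *All but $\varepsilon N$ updates choose an option whose score is within $\varepsilon$ of the largest.*
2. *The absolute differences between field and score, summed over all updates and over the known nodes and chosen option of the updated unit, total at most $\varepsilon N$.*

*Both statements remain true if the last sweep is a* probe*, in which each unit selects its best state with $w=0$ but the configuration is left unchanged.*

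The proof is in the appendices. In particular, RD and SDRD obey the same limiting rule.

## 4 The overlap at any load

From now on the network starts at $\xi^0$. Let $m_T,q_T$ be the values after a fixed number $T\ge1$ of sweeps. Put

$$
\kappa=\frac{1-a}{a},\qquad s(x)=\sqrt{1+\kappa x},\qquad s_1=s(1)=a^{-1/2}.
$$

**Theorem 2.** *The following limits hold in probability. If $b<U<\nu+w$, then $m_T\to1$ and $q_T\to1$. If $b>U$, then $q_T\to1/a$ and the overlap behaves as follows.*

*(a) Let $\eta>1/2$. Define*

$$
f(x)=\nu(1-x)+w-b+b\,\frac{2\eta-1+a}{1-a}\,\big(s(x)-1\big),\qquad 0\le x\le1, \tag{5}
$$

*and suppose that $\max f\ne0$. Let $x_*$ be the first point at which $f\ge0$, with $x_*=1$ if there is none. Then $m_T\to1-x_*$.*

*(b) Let $\eta<1/2$. Define*

$$
w_0=(1-2\eta)\,b\,(s_1-1),\qquad b_1=\frac{(\nu+w)\sqrt a}{1-\eta(1-a)} .
$$

*If $b<b_1$, or if $w>w_0+(b-\nu)_+$, then $m_T\to1$. If $b>b_1$ and $w<w_0$, then $m_T\to0$ for $T\ge3$.*

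### 4.1 The first sweep

We apply Theorem 1 with $q_0=1/2$. "Almost all" means all but $o(N)$, and we omit $o(1)$ errors in scores. Unit $i$ has *position* $i/N$, and the *mass* of a set of units is its size divided by $n$. Uniformly over intervals of length $\ell$, memory units have mass $\ell+o(1)$ and the other units have mass $\kappa\ell+o(1)$.

We repeatedly use a continuation argument. Suppose that a prescribed behaviour wins by a margin bounded away from zero, provided that it has been followed so far. The entries of $K$ are bounded and Lipschitz in the $q_v$. Deviations by $\delta N$ units therefore change the scores of the remaining units by $O(\delta)$. For small $\delta$, Theorem 1 shows that only $o(N)$ units deviate before $\delta N$ have done so. Hence only $o(N)$ deviate at all. If the margin vanishes at the end of a time interval, we omit its last $\varepsilon N$ updates and then let $\varepsilon\to0$.

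If $b<U<\nu+w$, prescribe that no unit changes. Memory nodes score $\nu+w$, quiescence scores $U$, and births score $b$. This proves the first assertion.

Now let $b>U$. A birth beats quiescence while $q$ is near $1$ or larger. So almost no update chooses quiescence, and $q$ stays above $1-o(1)$. In the first sweep almost every non-memory unit gives birth. Thus $\sqrt q=s(x)$ at position $x$ of that sweep, and $\sqrt q=s_1$ afterwards. This gives $q_T\to1/a$.

Let $D$ be the score of a memory node that has never been left, minus the score of a birth. Let $r(x)$ be the mass of memory units that have left their memory node by position $x$ of the first sweep. Since $\kappa\int_0^x dy/s(y)=2(s(x)-1)$, Eq. (4) gives

$$
\begin{aligned}
D(x)&=\nu(1-r(x))+w+\eta b\int_0^x\frac{\kappa\,dy+dr(y)}{s(y)}-b\,s(x)\\
&=\nu+w-b+(2\eta-1)b\,(s(x)-1)+\int_0^x\Big(\frac{\eta b}{s(y)}-\nu\Big)dr(y).
\end{aligned} \tag{6}
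$$

When $r(y)=y$, this is $f(x)$. The factor $2\eta-1$ shows whether the support from new nodes grows faster than the crosstalk they create.

### 4.2 Mostly reciprocal connections

Let $\eta>1/2$. The function $f$ is concave and is negative on $[0,x_*)$. By continuation, almost all memory units in that interval leave.

**The case $\max f>0$.** Here $x_*<1$. Either $f(0)>0$, or $f(x_*)=0$ and $f'(x_*)>0$. In the latter case, whatever the memory units do after $x_*$, Eq. (6) and $0\le dr\le dy$ give

$$
D(x)\ge\int_{x_*}^x\min\{f'(y),\,(2\eta-1)b\,s'(y)\}\,dy .
$$

This is positive just to the right of $x_*$. In both cases continuation shows that almost no memory unit leaves after $x_*$, and that

$$
D(x)=f(x_*)+(2\eta-1)b\,\big(s(x)-s(x_*)\big)>0\qquad(x>x_*).
$$

Thus $m_1\to1-x_*$.

We next check that the resulting configuration is frozen. Surviving memory nodes beat a birth by $D(1)>0$. A node born at position $x$ has lost parents of mass $(x_*-x)_+$, and it is a parent of every later node. It therefore beats a birth by

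$$
F(x)=w+(2\eta-1)b\,(s_1-s(x))+b\int_{\min(x,x_*)}^{x_*}\Big(\frac{\eta}{s(y)}-\frac1{s(x)}\Big)dy. \tag{7}
$$

This is positive for $x_*\le x<1$. For $x\le x_*$, put $z=s(x)$. Then $F$ is an affine function of $z$ minus $b\,s(x_*)^2/(\kappa z)$, so it is concave in $z$. If $x_*>0$, then $b>\nu$, and (6) and (7) give

$$
F(0)=D(1)+(b-\nu)(1-x_*)>0 .
$$

Hence $F>0$ on $[0,1)$.

A memory node abandoned at position $x<x_*$ scores

$$
\nu m+\eta b\int_0^x\frac{dy}{a\,s(y)}\le f(x)+b\,s(x)-w\le b\,s_1 ,
$$

where we used $m\le1-x$. It therefore loses to the current node, as does quiescence. By continuation, almost no unit changes in any of the later sweeps.

**The case $\max f<0$.** Here $m_1\to0$. Until it is revisited, a memory node abandoned at $x$ is a parent only of nodes born before $x$ in the first sweep. Its score is therefore at most $\nu m+bs_1+\max f$. It loses to a birth while $m$ is small, so $m$ remains $o(1)$. This proves (a).

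### 4.3 Mostly one-way connections

Let $\eta<1/2$ and put

$$
D_\infty=\nu+w-bs_1+\eta b\kappa/s_1 .
$$

Then $D_\infty>0$ exactly when $b<b_1$.

**The case $b<b_1$.** Prescribe that no memory unit leaves. In the first sweep, $D(x)\ge D(1)\ge D_\infty$, because $2(s_1-1)\ge\kappa/s_1$. Later, the non-memory units have mass $\kappa$. Each of their active nodes $u$ has the memory nodes as parents and has $\sqrt{q_u}\le s_1$. Again $D\ge D_\infty>0$, so $m_T\to1$.

**The case $w>w_0+(b-\nu)_+$.** With $r=0$ we have $D(x)\ge\nu+w-b-w_0>0$. Equation (7), with $x_*=0$, gives $F\ge w-w_0>0$. The network freezes after one sweep, with $m_T\to1$.

**The case $b>b_1$ and $w<w_0$.** Prescribe that, from the second sweep on, every unit gives birth at every update, except that it may stay in a memory node it has never left. Under this prescription, at any update after the first sweep, all active born nodes are less than one sweep old.

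Consider a previously born node $v$ of the unit being updated. Its only active parents are memory nodes, which contribute at most $bm$ to its score. An active born node $u$ on a non-memory unit at position $y$ has $\sqrt{q_u}\ge s(y)$. Those on memory units have $q_u\ge1$ and total mass at most $1-m$. Hence $v$ scores at most

$$
w+bm+\eta b\,[\,2(s_1-1)+1-m\,]\le bs_1+w-w_0<bs_1 .
$$

An abandoned memory node is a parent of no active node. It scores $\nu m\le\nu<bs_1$, since $D_\infty<0$. Both kinds of node lose to a birth, so almost all units follow the prescription.

In the third sweep, all active born nodes have $\sqrt{q_u}=s_1$. Thus

$$
D=\nu m+w+\eta b(\kappa+1-m)/s_1-bs_1 .
$$

This is affine in $m$. It equals $D_\infty<0$ at $m=1$ and $w-(1-\eta)bs_1<0$ at $m=0$. Almost all remaining memory units therefore leave, and almost none return. This completes the proof of Theorem 2. ∎

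### 4.4 Symmetric networks at all times

**Theorem 3.** *Let $\eta=1$, $w>0$ and $b>U$, and let $\sigma^*$ be the configuration after one sweep. With high probability, all later configurations differ from $\sigma^*$ on $o(N)$ units, uniformly in time. In particular, the network reaches a fixed point with overlap $1-x_*+o(1)$.*

*Proof.* For $\eta=1$ we have $f(1)\ge b(1-\sqrt a)/(\sqrt a+a)>0$, so the first case of Section 4.2 applies. Put $\zeta=\min\{w,D(1),\inf F\}>0$ and

$$
\Phi(\sigma)=\tfrac12\sum_{v,u\in\sigma}J_{vu}+U\,(N-|\sigma|).
$$

Every change of state increases $\Phi$, so a fixed point is reached. A change out of an active state increases $\Phi$ by at least $w(1-1/S)$.

Suppose that at some later time the configuration $\sigma$ differs from $\sigma^*$ on a set $A$ of exactly $\lfloor\delta N\rfloor$ units. Almost all units are active in $\sigma^*$, so

$$
\Phi(\sigma)-\Phi(\sigma^*)\ge w\delta N-o(N). \tag{8}
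$$

Now run a probe at $\sigma^*$. For almost every unit, the current node scores at least $bs_1+\zeta-w$, and every other option scores at most $bs_1$. Scores are bounded. By part 2 of Theorem 1, the gains in $\Phi$ from changing the units of $A$ separately sum to at most $(w-\zeta)\delta N+o(N)$, uniformly in $A$ and in the new states.

The interaction between these changes is $\frac12d^{\mathsf T}Jd$, where $d=\mathbf 1_\sigma-\mathbf 1_{\sigma^*}$. By Lemma 2 in Appendix A, the patterns $\mu\ge1$ contribute at most $2\varepsilon\delta N$ to it for small $\delta$. The pattern $\xi^0$ contributes $O(\delta^2N)$. With $\varepsilon=\zeta/4$, these bounds contradict (8) for every sufficiently small fixed $\delta$. ∎

## 5 Consequences for the storage capacity

We exclude the boundary value $b=U$ throughout this section.

### 5.1 Load and feedback

Take a stored pattern in a symmetric network, with $U<1+w$. The limiting overlap is $1$ for $b\le1+w$. At higher load, $f(x_*)=0$ becomes

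$$
b=\frac{(1-a)(m+w)}{2-(1+a)\sqrt{\big(1-(1-a)m\big)/a}} . \tag{9}
$$

The threshold has dropped out, while $w$ has not. The two parameters are therefore not interchangeable in the dynamics, although they are in the Hamiltonian.

As $b\to\infty$, the overlap decreases to $(1-a)/(1+a)^2$. If retrieval is defined by $m\ge m_c$, the measured capacity is $b^2\alpha_0$, with $b$ given by (9) at $m=m_c$. When $m_c\le(1-a)/(1+a)^2$, the criterion is met at every fixed $b$. For $m_c=0.9$ this happens whenever $a\le0.035$.

For $\eta<1/2$, $U<1+w$ and $w\le(1-2\eta)(a^{-1/2}-1)$, Theorem 2 instead gives a single drop from $m=1$ to $m=0$, at

$$
b_c=\max\Big\{U,\ \frac{w}{(1-2\eta)(a^{-1/2}-1)},\ \frac{(1+w)\sqrt a}{1-\eta(1-a)}\Big\}. \tag{10}
$$

### 5.2 Connectivity

Let $w=0$. For a pattern that was never stored, $\nu=0$, the zero of $f$ satisfies $s(x_*)=2\eta/(2\eta-1+a)$. For any $b>U$, the network then retains the fraction

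$$
m_{\rm rem}=\frac{(2\eta-1)^2-a}{(2\eta-1+a)^2}\qquad\text{if }\eta>\frac{1+\sqrt a}{2}. \tag{11}
$$

For smaller $\eta\ne1/2$ it retains nothing after three sweeps. For a stored pattern and $U<1$ there are three regimes:

| Reciprocity | $m=1$ for | At higher load |
|---|---|---|
| $\eta<\frac12$ | $b<\max\{U,\sqrt a/(1-\eta(1-a))\}$ | $m=0$ |
| $\frac12<\eta<\frac{1+\sqrt a}2$ | $b<1$ | $m=0$ for large enough $b$ |
| $\eta>\frac{1+\sqrt a}2$ | $b<1$ | $m$ decreases to $m_{\rm rem}>0$ |

For RD and SDRD, $\eta$ is the connection density. As that density crosses one half, the largest load with $m=1$ jumps from $\max\{U^2,4a/(1+a)^2\}\,\alpha_0$ to $\alpha_0$.

For example, take $a=0.1$, $U=0.5$, $\lambda=0.1$ and $m_c=0.9$. The limiting measured capacity is $0.25\,\alpha_0$ for both RD and SDRD, and about $2.80\,\alpha_0$ for SD. This is the ordering reported in [3], although those simulations use small $S$.

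## 6 Discussion

The clean retrieval state, with $m=q=1$, does not depend on the wiring at this order, in agreement with [2, 3]. The differences arise when $b>U$. Almost every unit is then active, and reciprocal connections let the newly active units hold the starting pattern in place.

Equation (11) shows that this retention does not require storage. An arbitrary combination of features can persist, as in the memory glass of O'Kane and Treves [13], even with no local feedback. A capacity measurement should therefore monitor activity as well as overlap. A fully active configuration containing the whole memory has the usual overlap $1-(1-a)/(S-a)$. For the values $S=7$ and $a=0.25$ used in Fig. 3 of [3], this is $8/9$, just below the criterion $0.9$. At $S=8$ it would pass.

The results are asymptotic, with no rate in $S$, and $\lambda$ is held fixed. Theorem 2 leaves out phase boundaries and, for $\eta<1/2$, the region $b>b_1$, $w_0\le w\le w_0+(b-\nu)_+$, which does not occur when $w=0$. Control for all times is proved only for symmetric couplings with $w>0$. Theorem 1 also applies to partial cues, whose phase diagram we have not worked out.

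## Appendix A. Exponential moments of the crosstalk

Throughout the appendices we condition on $\xi^0$, and $C$ denotes constants depending only on fixed parameters. Define

$$
G_{vu}=\frac{c_{vu}}{\lambda(1-\tilde a)}\sum_{\mu=1}^pX_v^\mu X_u^\mu,\qquad
H_v(\sigma)=\frac1n\sum_{u\in\sigma}G_{vu},\qquad t=\frac{2\ln S}{bn}.
$$

By (3), $p\tilde a^2/\lambda=(1+o(1))\,b/t$. Write $\langle\phi,\psi\rangle=\sum_{v,u}\phi_{vu}\psi_{vu}$. For a set $V$ of nodes, put $\Omega(V)=\max_{\mu\ge1}|V\cap\xi^\mu|$.

**Lemma 1.** *For each $L\ge1$ there is $\delta_L>0$ with the following property. Let $V$ be a deterministic set with at most $L$ nodes per unit, and let $\phi$ be a deterministic matrix on $V$ with $|\phi_{vu}|\le L$. Uniformly in these choices, for $0\le\delta\le\delta_L$,*

$$
\mathbb E\big[e^{t\langle\phi,G\rangle};\ \delta N\le\Omega(V)\le\delta_LN\big]
\le \exp\Big(\frac{tb}2\langle\phi,\phi+\eta\phi^{\mathsf T}\rangle\Big)\,S^{-\delta N/2+o(N)} .
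$$

*Proof.* Condition on the connections. Then $\langle\phi,G\rangle$ is a sum of $p$ independent copies of

$$
Q=\sum_{v,u}\psi_{vu}X_vX_u,\qquad \psi_{vu}=\frac{\phi_{vu}c_{vu}}{\lambda(1-\tilde a)} .
$$

Different units are independent. Within a unit, $\mathbb EX_v=0$, $\mathbb EX_v^2=\tilde a(1-\tilde a)$, and $\mathbb EX_vX_{v'}=-\tilde a^2$ for $v\ne v'$. Hence $\mathbb EQ=0$ and

$$
\mathbb EQ^2=\frac{\tilde a^2}{\lambda}W+O(N^2\tilde a^3),\qquad
W=\frac1\lambda\sum_{v,u}\big(\phi_{vu}^2c_{vu}+\phi_{vu}\phi_{uv}c_{vu}c_{uv}\big).
$$

In a nonzero term of $\mathbb EQ^6$, each unit that occurs does so at least twice and contributes a factor at most $2\tilde a$ in absolute value. Since $N\tilde a\ge a$, we get $\mathbb EQ^6\le C(N\tilde a)^6$.

Let $Z=|V\cap\xi|$ for the single pattern $\xi$ defining $Q$. We claim that

$$
\mathbb E\big[e^{2t|Q|};\,Z\le\delta_LN\big]\le4. \tag{12}
$$

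We use decoupling and Gaussian linearisation, as in the proof of the Hanson–Wright inequality in [14]. Let $I$ be a uniformly random set of units. Then $Q$ is the average over $I$ of $4\sum_{v\in I,u\notin I}\psi_{vu}X_vX_u$. By Jensen's inequality, it suffices to bound the truncated expectation of $\exp\sum_{v\in I}g_vX_v$ by $2$, where

$$
g=\Gamma X,\qquad \Gamma=\pm8t\,(\psi_{vu})_{v\in I,\,u\notin I}.
$$

Keep the truncation only on the units outside $I$. It gives $|g_v|\le C(\delta_L+1/S)\ln S\le\frac14\ln S$ when $\delta_L$ is small and $S$ is large. Averaging over the units in $I$ yields at most

$$
\exp\Big(\tilde a\sum_v(e^{g_v}-1-g_v)\Big)\le\exp\big(\tfrac12S^{-3/4}|\Gamma X|^2\big).
$$

Now drop the truncation, and let $z$ be a standard Gaussian vector. By Hoeffding's lemma, applied unit by unit, the expectation of the last expression is

$$
\mathbb E\,e^{S^{-3/8}z^{\mathsf T}\Gamma X}\le\mathbb E\,e^{\frac12S^{-3/4}|\Gamma^{\mathsf T}z|^2}
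=\det\big(1-S^{-3/4}\Gamma\Gamma^{\mathsf T}\big)^{-1/2}.
$$

This is at most $2$, because $\operatorname{tr}\Gamma\Gamma^{\mathsf T}\le C\ln^2S$. The claim (12) follows.

Next use $e^y\le1+y+y^2/2+|y|^3e^{|y|}$ and $1+y+y^2/2\ge0$. The Cauchy–Schwarz inequality and (12) give

$$
\mathbb E[e^{tQ};Z\le\delta_LN]\le1+\tfrac12t^2\,\mathbb EQ^2+O\big((\ln S/S)^3\big),
$$

$$
\mathbb E[e^{tQ};\delta N\le Z\le\delta_LN]\le2\big(2^N(L\tilde a)^{\delta N}\big)^{1/2}=S^{-\delta N/2+o(N)} .
$$

Sum over the pattern attaining $\Omega(V)$. Use the second bound for that pattern and the first for all the others. The result is at most $e^{tbW/2}S^{-\delta N/2+o(N)}$.

Finally, $W$ is a sum of independent bounded terms, one for each unordered pair of units. Its mean is $\langle\phi,\phi+\eta\phi^{\mathsf T}\rangle$. By Hoeffding's lemma, averaging over the connections replaces $W$ by its mean at the cost of a factor $e^{Ct^2N^2}=S^{o(N)}$. ∎

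In the next lemma, $u<v$ compares the indices of the two units.

**Lemma 2.** *Fix $\varepsilon>0$, and then a sufficiently small $\delta>0$. With high probability, for every set $A$ of at most $\delta N$ units and all configurations $\sigma,\sigma',\sigma''$ supported on $A$,*

$$
\sum_{v\in\sigma}\Big|\sum_{u\in\sigma',\,u<v}G_{vu}+\sum_{u\in\sigma'',\,u>v}G_{vu}\Big|\le\varepsilon\delta Nn .
$$

*Proof.* Fix $A$, the three configurations and a sign for each $v$. There are $S^{3\delta N+o(N)}$ choices. On the indicated pairs, let $\phi_{vu}$ be $\Lambda=3b/\varepsilon$ times the sign of $v$, and let it vanish elsewhere. Take $L=\max(3,\Lambda)$ and $\delta\le\min(\delta_L,a/\Lambda^2)$. The condition $\Omega\le\delta_LN$ then holds automatically. By Lemma 1 and Markov's inequality, the signed sum exceeds $\varepsilon\delta Nn$ with probability at most

$$
e^{-t\Lambda\varepsilon\delta Nn+tb\Lambda^2\delta^2N^2}S^{o(N)}\le S^{-4\delta N+o(N)} .
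$$

A union bound finishes the proof. ∎

## Appendix B. The largest crosstalk

We use Kolmogorov's lower exponential bound [15, Theorem 5.2.2]. Let $Y$ be a sum of independent centred variables bounded in absolute value by $M$, with total variance $\varsigma^2$. For each $\gamma>0$,

$$
\mathbb P(Y>x)\ge e^{-(1+\gamma)x^2/(2\varsigma^2)}
$$

once $x/\varsigma$ is large enough and $xM/\varsigma^2$ is small enough.

**Lemma 3.** *Fix $\varepsilon,q_0>0$ and a deterministic set $A$ of units. With high probability, for every configuration $\sigma$ supported outside $A$ with $q(\sigma)\ge q_0/2$, all but $\varepsilon N$ units $i\in A$ satisfy*

$$
\max_kH_{(i,k)}(\sigma)\ge b\sqrt{q(\sigma)}-\varepsilon .
$$

*Proof.* Fix a small $\gamma>0$. For a configuration $\pi$ outside $A$, put $g^\mu(\pi)=\sum_{u\in\pi}X_u^\mu$. We first show that, with high probability, every such $\pi$ with $|\pi|\ge\lambda q_0n/4$ satisfies

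$$
\sum_\mu(g^\mu)^2\le CpN\tilde a,\qquad
\sum_\mu(g^\mu)^2\,\mathbf 1\{|g^\mu|\le\sqrt N\}\ge(1-\gamma)\,p\tilde a|\pi| . \tag{13}
$$

We have $\mathbb Eg^2=|\pi|\tilde a(1-\tilde a)$ and $\mathbb Eg^4\le C(N\tilde a)^2$. Hoeffding's inequality gives $\mathbb Ee^{g^2/N}\le3$. Using $e^y\le1+ye^y$ and Cauchy–Schwarz, we get $\mathbb Ee^{g^2/(2N)}\le1+C\tilde a$. So the first inequality in (13) fails with probability at most $e^{-p\tilde a}$.

The truncation changes $\mathbb Eg^2$ by at most $CN\tilde a^2$. For independent copies of a nonnegative variable $Y$, the sum falls $py$ below its mean with probability at most $\exp(-py^2/(2\mathbb EY^2))$. So the second inequality fails with probability at most $e^{-p/C}$. Since $p\tilde a\gg N\ln S$, we can sum over all $\pi$.

Condition on patterns outside $A$ satisfying (13), and fix $\sigma$. The events in the lemma are now independent for different $i\in A$. It suffices to show that each fails with probability at most $S^{-R}$, for every fixed $R$. A union bound over the $(S+1)^N$ configurations and $2^N$ sets of units then completes the proof.

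Fix $i$, and let $\pi_k=\{u\in\sigma:c_{(i,k),u}=1\}$. Except with probability $Se^{-N/C}$, every $\pi_k$ has at least $(1-\gamma)\lambda|\sigma|$ elements. Condition on such connections, and write $g_k^\mu=g^\mu(\pi_k)$.

Reveal the sets $\{\mu:\xi_i^\mu=k\}$ successively for $k\le\gamma S$. Let $R_k$ be the set of indices not assigned before step $k$. Given the past, each index in $R_k$ is assigned at step $k$ independently, with probability $a_k=\tilde a/(1-(k-1)\tilde a)$. Decompose

$$
\lambda n(1-\tilde a)H_{(i,k)}
=\underbrace{\sum_{\mu\in R_k}\big(\mathbf 1\{\xi_i^\mu=k\}-a_k\big)g_k^\mu}_{Y_k}
+\underbrace{\sum_\mu\big(a_k\mathbf 1\{\mu\in R_k\}-\tilde a\big)g_k^\mu}_{\Delta_k}.
$$

The terms of $\Delta_k$ are independent and centred, with ranges at most $2\tilde a|g_k^\mu|$. Hoeffding's inequality and (13) show that, except with probability $e^{-S/C}$, both of the following hold:

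- $|\Delta_k|\le\gamma N$;
- the indices in $R_k$ carry at least a fraction $1-2\gamma$ of the truncated sum in (13).

Both events are determined before step $k$. When they hold, split $Y_k$ into two conditionally independent parts, according to whether $|g_k^\mu|\le\sqrt N$. Each part has variance at most $CN^2/\ln S$. The part with small coefficients has variance at least $(1-6\gamma)(\lambda nb)^2q/(2\ln S)$.

By Kolmogorov's bound, that part exceeds $(1-\sqrt\gamma)\lambda nb\sqrt q$ with probability at least $S^{-1+\sqrt\gamma}$, for small $\gamma$. By Chebyshev's inequality, the other part exceeds $-\gamma N$ with probability at least $1/2$. If $\gamma$ is small enough, these events give $H_{(i,k)}\ge b\sqrt q-\varepsilon$.

The probability that no step succeeds is therefore at most

$$
\big(1-\tfrac12S^{-1+\sqrt\gamma}\big)^{\lfloor\gamma S\rfloor}+Se^{-S/C}+Se^{-N/C},
$$

which decays faster than every power of $S$. ∎

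## Appendix C. Proof of Theorem 1

**Step 1: births attain the largest crosstalk.** Divide the units into at most $2/\delta$ consecutive blocks of size at most $\delta N$. While a block is being updated, the configuration outside it is fixed, and its activity differs from $q$ by at most $\delta/a$.

For each unit of the block, select the node receiving the largest crosstalk from outside the block. Lemma 3 bounds that crosstalk from below for almost all units. Apply Lemma 2 to the selected nodes, with $\sigma'$ and $\sigma''$ the new and old states of the block. It bounds the absolute contributions from inside the blocks by $2T\varepsilon N$ in total. Since $\varepsilon$ and $\delta$ can be arbitrarily small, almost all updates satisfy

$$
\max_kH_{(i,k)}\ge b\sqrt q-o(1). \tag{14}
$$

Every node has $h_v\ge H_v-O(1/S)$, and a node not yet known has $h_v=H_v+O(1/S)$. A born node has the largest field, which is also at least $U\ge0$. The exceptions to (14) thus cost only $O(1)$ each. For any fixed $\gamma>0$, with high probability every initial segment of the run, with $B$ births, satisfies

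$$
\langle\theta,G\rangle=\sum_{v\text{ born}}\frac{nH_v}{\sqrt{q_v}}\ge bnB-\gamma N^2, \tag{15}
$$

where $H_v$ is evaluated at birth.

**Step 2: this uses all the available entropy.** A *record* lists the states selected in an initial segment of the run. It determines $B$, $\theta$ and the set $V$ of known nodes. Each update is a birth, a choice of quiescence, or a choice among at most $T+2$ known nodes. So there are at most $S^{B+o(N)}$ records with $B$ births.

No two nodes are parents of each other. Therefore

$$
\langle\theta,\theta\rangle=nB,\qquad \langle\theta,\theta^{\mathsf T}\rangle=0,\qquad \tfrac12tbnB=B\ln S .
$$

Take $L=T+2+2q_0^{-1/2}$. For a fixed record, Lemma 1 bounds the probability that (15) holds and $\Omega(V)=\lfloor\delta_LN\rfloor$ by

$$
S^{-B+C\gamma N-\delta_LN/2+o(N)} .
$$

For small $\gamma$, the sum over records tends to zero. Initially $\Omega(V)<\delta_LN/2$, except with probability at most $p\,2^N(2\tilde a)^{\delta_LN/2}$. It increases by at most one per update. Hence, with high probability, $\Omega(V)\le\delta_LN$ throughout the run.

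**Step 3: all other fields are determined.** Given a record, choose a sign $e_{\tau v}$ for each update $\tau$ and each known node $v$ of the updated unit, including a node born at $\tau$. There are $S^{o(N)}$ choices. Put

$$
\phi_{vu}=\sum_\tau e_{\tau v}\,\mathbf 1\{u\text{ is active on another unit at }\tau\},\qquad
\bar G=b(\theta+\eta\theta^{\mathsf T}).
$$

Apply Lemma 1 to $\theta+\rho\phi$, where $0<\rho\le1$. The exponent in that lemma is at most

$$
\tfrac12tbnB+t\rho\langle\phi,\bar G\rangle+Ct\rho^2N^2 .
$$

The probability that (15), $\Omega(V)\le\delta_LN$ and $\langle\phi,G-\bar G\rangle\ge\varepsilon N^2$ all hold is therefore at most

$$
S^{-B+o(N)}\exp\big(-tN^2(\rho\varepsilon-C\rho^2-\gamma)\big).
$$

For small $\varepsilon$, take $\rho=\varepsilon/(2C)$ and $\gamma=\rho\varepsilon/4$. Since $tN^2$ is of order $N\ln S$, the sum over records and signs tends to zero. Choosing the signs to produce absolute values gives

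$$
\sum_\tau\sum_v\Big|H_v(\sigma(\tau))-\frac1n\sum_{u\in\sigma(\tau)}\bar G_{vu}\Big|=o(N). \tag{16}
$$

The contribution of $\xi^0$ to $nJ_{vu}$ is $\nu\lambda^{-1}c_{vu}\mathbf 1\{v,u\in\xi^0\}+O(1/S)$. For each record and choice of signs, replacing $c_{vu}$ by $\lambda$ changes its pairing with $\phi$ by at most $\varepsilon N^2$, except with probability $e^{-N^2/C}$, by Hoeffding's inequality. There are only $e^{o(N^2)}$ such choices.

Thus (16) also holds with fields in place of $H_v$ and scores in place of the averages of $\bar G$. For a node at its birth, that average is $b\sqrt{q_v}=b\sqrt q+o(1)$. This proves part 2.

At almost every update, the chosen option has field equal to its score up to $o(1)$. That field is at least $U$ and at least the field of every known node. By (14), it is also at least $b\sqrt q-o(1)$. This proves part 1.

For a probe, take $\sigma'=\sigma''$ in Step 1, and include the selected nodes in the record without activating them. The counting and the identities for $\theta$ are unchanged. ∎
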